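# A Streaming Algorithm for k-Center With Outliers and Arbitrary Expirations in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Euclidean $k$-center with $z$ outliers on a stream of $d$-dimensional points, each of which may carry its own expiration time. For every fixed $k$ and $\varepsilon>0$, we give a deterministic one-pass $(2/\sqrt e+\varepsilon)$-approximation, where $2/\sqrt e<1.214$. It uses $O(dz\log\Delta)$ words, where $\Delta$ is the spread of the input, and $O(dz)$ words if no point expires. For 2-center, this strengthens the $(1.8+\varepsilon)$-approximation of Hatami and Zarrabi-Zadeh, which uses $O(d^3z^2+dz^4/\varepsilon)$ space and allows no expirations. Under arbitrary expirations, the best previous factor was about $2.73$, even for one center and no outliers. The factor $2/\sqrt e$ is optimal, and for $k\ge2$ we show that both space bounds are optimal up to the word size.

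## 1 Introduction

In the $k$-center problem with $z$ outliers, we look for $k$ balls of a common radius, as small as possible, that leave at most $z$ points of a set $P\subset\mathbb R^d$ uncovered. We study the problem when $P$ is read once and the dimension is high, so that space exponential in $d$ is not acceptable. Streamed data may become stale as well as noisy. In the *expiration model* of Blank et al. [3], each point arrives with the time until which it is relevant, and these times come in any order. Insertion-only streams and sliding windows are special cases.

For insertion-only 1-center, Chan and Pathak [6] showed that an algorithm of Agarwal and Sharathkumar [1] has factor $1.22$. Giliberti, Hajiaghayi and Monemizadeh [11] recently proved that the exact threshold is
$$\kappa=2/\sqrt e\approx1.2131 .$$
Kim and Ahn [13] obtained $1.8+\varepsilon$ for any fixed $k$. With outliers, McCutchen and Khuller [14] obtained $4+\varepsilon$ for general $k$, and the method of Zarrabi-Zadeh and Mukhopadhyay [19] gives $1.73$ for $k=1$. For $k=2$, Hatami and Zarrabi-Zadeh [12] reached $1.8+\varepsilon$ in $O(d^3z^2+dz^4/\varepsilon)$ space. They asked for better factors, smaller space, and an extension to $k\ge3$.

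For sliding windows, the factor $6+\varepsilon$ for metric $k$-center [9] was recently lowered to $4+\varepsilon$ [16], and $\kappa+\varepsilon$ is attainable for Euclidean 1-center [11]. With outliers, a constant factor is known [17], and so is $1+\varepsilon$ in space exponential in the dimension [10]. For arbitrary expirations and no outliers, Blank et al. [3] gave the factor $1+\sqrt3+\varepsilon$ for Euclidean 1-center and $6k+2+\varepsilon$ for metric $k$-center; see also [15].

**Our result.** For every fixed $k$ and $\varepsilon$, we obtain the factor $\kappa+\varepsilon$ with both outliers and arbitrary expirations (Theorem 13). The space is $O(dz\log\Delta)$, and the spread $\Delta$ need not be known. In the setting of [12], we get a $1.22$-approximation in $O(dz)$ space and $O(dz^3)$ update time. Section 5 shows that the factor is optimal, and that the dependence on $d$, $z$ and $\Delta$ is necessary for any factor below 2. Table 1 compares the factors.

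| Model | Problem | Previous | Here (fixed $k$) |
|---|---|---|---|
| Insertion-only | 1-center, outliers | $1.73$ [6, 19] | $\kappa+\varepsilon$ |
| Insertion-only | 2-center, outliers | $1.8+\varepsilon$ [12] | $\kappa+\varepsilon$ |
| Insertion-only | $k$-center, outliers | $4+\varepsilon$ [14] | $\kappa+\varepsilon$ |
| Sliding window | $k$-center, outliers | $O(1)$ [17] | $\kappa+\varepsilon$ |
| Expirations | 1-center | $1+\sqrt3+\varepsilon$ [3] | $\kappa+\varepsilon$, with outliers |
| Expirations | $k$-center | $6k+2+\varepsilon$ [3] | $\kappa+\varepsilon$, with outliers |

Table 1: Approximation factors in high dimensions, in space independent of the stream length.

Unlike those of [12], our bounds are not polynomial in $1/\varepsilon$. The hidden constants are doubly exponential in $\mathrm{poly}(k/\varepsilon)$, and the query time is a polynomial in $z$ of degree $O(k/\varepsilon^2)$.

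We use several known tools: growing sequences of balls [1], the sharp enclosure bound for them [11], guessing the cluster of a violating point [2], kernel herding [8, 18], and the doubling algorithm [5, 7]. As in smooth histograms [4], we keep summaries for a few future times and merge those that are close. In high dimensions, however, arbitrarily many summaries can be pairwise distant. The main new step handles this case. We show that suitably chosen distant summaries can be *averaged* into a valid summary, and that averaging always makes measurable progress. This bounds the accumulated error independently of the stream length.

## 2 Preliminaries

Each point $p$ of the stream $P$ has an expiration time $E(p)\in\mathbb R\cup\{\infty\}$. Repeated points count separately. Let $P_\tau=\{p\in P:E(p)\ge\tau\}$, and let $r^*_\tau$ be the optimal radius for $k$-center with $z$ outliers on $P_\tau$. A query gives any $\tau$ and asks for a solution on $P_\tau$. In particular, setting $E(p)$ to the arrival index answers all window lengths at once.

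The *spread* $\Delta$ is the ratio of the largest to the smallest positive distance in $P$. Our algorithms use the real RAM with square roots, logarithms and rounding, in which a point takes $O(d)$ words. We assume $0<\varepsilon\le1/10$. In asymptotic bounds, $z$ and $\log\Delta$ stand for $z+1$ and $1+\log\Delta$. From now on, $O(\cdot)$ hides factors depending on $k$ and $\varepsilon$, except in exponents.

We write a ball as a pair $(c,h)$, where $c$ is the center and $h$ is the *squared* radius.

**Observation 1.** *Given finitely many pairs $(c_i,h_i)\in\mathbb R^d\times\mathbb R$, let $c$ minimize $F(x)=\max_i(\|x-c_i\|^2+h_i)$. Then $F(x)\ge F(c)+\|x-c\|^2$ for all $x$. For $O(1)$ pairs, $c$ can be found in $O(d)$ time.*

*Proof.* By optimality, $c$ is a convex combination of centers whose terms attain the maximum at $c$. The same combination of these terms equals $F(c)+\|x-c\|^2$. To compute $c$, try each affinely independent set of centers as the support, solve the linear system that equalizes their terms within their affine hull, and keep the best point. □

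The next lemma is Theorem 2.2 of [11]. We include a short proof.

**Lemma 1** ([11])**.** *If balls $(c_i,h_i)$ satisfy $\|c_i-c_j\|^2\le|h_i-h_j|$ for all $i,j$, then they lie in one ball of radius $\rho=\kappa\max_i\sqrt{h_i}$.*

*Proof.* The case $\rho=0$ is trivial, so scale to $\max_ih_i=1$. Let $\chi_t\in L^2[0,1]$ be the indicator of $[0,t]$. The map $\chi_{h_i}\mapsto c_i$ is well defined and 1-Lipschitz. Let $f(s)=\min\{1,(es)^{-1/2}\}$. Integration shows that $\|f-\chi_t\|^2$ equals $(\kappa-\sqrt t)^2$ for $t\ge1/e$, and equals $2/e-t\le(\kappa-\sqrt t)^2$ for $t\le1/e$. By Kirszbraun's theorem, the map has a 1-Lipschitz extension to $f$. The image $x$ of $f$ satisfies $\|x-c_i\|+\sqrt{h_i}\le\kappa$ for all $i$. □

A suitable center is found by applying Observation 1 to the pairs $(c_i,-(\rho-\sqrt{h_i})^2)$.

For an integer $\lambda\ge1$, the kernel
$$(1+\|x-y\|^2)^{-\lambda}=\frac1{(\lambda-1)!}\int_0^\infty t^{\lambda-1}e^{-t}e^{-t\|x-y\|^2}\,dt$$
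is a mixture of Gaussian kernels. It therefore equals $\langle\phi_\lambda(x),\phi_\lambda(y)\rangle$ for some map $\phi_\lambda$ into the unit sphere of a Hilbert space. The following application of kernel herding [8, 18] will keep our space linear in $z$.

**Lemma 2.** *There is an integer $C=(2k)^{O(1/\varepsilon)}$ with the following property. Given a nonempty multiset $V$, one can find a set $\mathrm{Net}(V)\subseteq V$ of at most $C$ points, in $O(d|V|^2)$ time and $O(d|V|)$ space, such that whenever a unit ball centered at $x$ contains at least $|V|/(2k)$ points of $V$, some $y\in\mathrm{Net}(V)$ has $\|x-y\|^2\le1+\varepsilon$.*

*Proof.* Let $\lambda$ be the least positive integer with $(4k)^{1/\lambda}\le1+\varepsilon/2$. Put $\phi=\phi_\lambda$, $\theta=2^{-\lambda}/(4k)$ and $C=4/\theta^2$, and let $\mu$ be the mean of $\phi$ over $V$. Choose $y_1,\dots,y_C\in V$ in turn so that
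$$\Big\langle\phi(y_i)-\mu,\ \sum_{j<i}(\phi(y_j)-\mu)\Big\rangle\le0 .$$
A choice exists because the left side averages to zero over $y_i\in V$. Finding it needs only kernel evaluations and the $|V|$ numbers $\langle\phi(y),\mu\rangle$.

Each step adds at most 4 to the squared norm of the sum, so the mean of the $\phi(y_i)$ is within $2/\sqrt C=\theta$ of $\mu$. By assumption, $\langle\mu,\phi(x)\rangle\ge2\theta$. Hence some $y_i$ has $\langle\phi(y_i),\phi(x)\rangle\ge\theta$, which gives $1+\|x-y_i\|^2\le2+\varepsilon$. □

Fix $0<\zeta\le1/100$. A list of points is *scattered* if all its pairwise squared distances exceed 8. It is *$D$-regular* if they all lie in $[D,D+\zeta]$, where $0\le D\le8$. Apart from its bound, the next lemma follows from Ramsey's theorem. We prove it by a perceptron-type argument.

**Lemma 3.** *For all $N\ge1$ and $m\ge2$, there is $n_0=(2Nm)^{O(N/\zeta^2)}$ such that among any $n_0$ tuples of points $(x_{j,1},\dots,x_{j,N})$, there are $m$ tuples whose $i$-th entries are, for each $i$, either scattered or $D_i$-regular for some $D_i$.*

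*Proof.* Put $\theta=\zeta/600$, $u_{j,i}=\phi_1(x_{j,i})$ and $n_0=2m(4Nm)^{\lceil N/\theta^2\rceil}$. We keep a set $W$ of tuples, initially all of them, and vectors $w_1,\dots,w_N$, initially zero. For $j\in W$, the distances $\|u_{j,i}-w_i\|$ will never increase, so $\|w_i\|\le2$.

A round tries to pick $m$ distinct tuples of $W$, one at a time. A *test* is a pair $(i,v)$, where $v$ is $\pm w_i/2$, or $\pm u_{j',i}$ for a tuple $j'$ already picked in this round. Tuple $j$ passes it if $\langle u_{j,i}-w_i,v\rangle\le\theta$. We only pick tuples that pass all current tests.

If the round gets stuck and $|W|\ge2m$, then at least $|W|/(4Nm)$ tuples fail the same test $(i,v)$. We restrict $W$ to them, add $\theta v$ to $w_i$, and start a new round. For each remaining $j$, this lowers $\|u_{j,i}-w_i\|^2$ by at least $\theta^2$. Since $\sum_i\|u_{j,i}-w_i\|^2$ starts at $N$, at most $N/\theta^2$ rounds get stuck. By the choice of $n_0$, some round succeeds.

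If $j$ is picked after $j'$ in that round, then $\langle u_{j,i},u_{j',i}\rangle$ is within $\theta$ of $\langle w_i,u_{j',i}\rangle$, which is within $2\theta$ of $\|w_i\|^2$. So for each $i$, the numbers $1/(1+\|x_{j,i}-x_{j',i}\|^2)$ lie in an interval of length $\zeta/100$. If the $i$-th entries are not scattered, one of these numbers is at least $1/9$, and so all are at least $1/10$. Their reciprocals then differ by at most $\zeta$. □

A point close to a few members of a regular list is, up to a small error, even closer to the mean of the whole list.

**Lemma 4.** *Let $x_1,\dots,x_m$ be $D$-regular with mean $\bar x$. Suppose that $\|y-x_j\|^2\le A\le2$ for all $j$ in a set $J$ with $|J|\ge1/\zeta$. Then*
$$\|y-\bar x\|^2+D/2\le A+8\sqrt\zeta .$$

*Proof.* Let $x_J$ be the mean over $J$, and write $x_J-\bar x=\sum_ja_jx_j$ with $a_j=\mathbf 1_J(j)/|J|-1/m$. Then $\sum a_j=0$, $\sum a_j^2\le\zeta$ and $\sum|a_j|\le2$. Hence
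$$\|x_J-\bar x\|^2=-\tfrac12\sum_{j\ne j'}a_ja_{j'}\|x_j-x_{j'}\|^2\le\tfrac D2\zeta+2\zeta\le6\zeta .$$
The variance of the points in $J$ is at least $\frac D2(1-1/|J|)\ge D/2-4\zeta$. Averaging the hypothesis over $J$ gives $\|y-x_J\|^2+D/2\le A+4\zeta$, and also $\|y-x_J\|^2\le2$. Replacing $x_J$ by $\bar x$ adds at most $2\sqrt{12\zeta}+6\zeta$. Finally, $10\zeta+2\sqrt{12\zeta}\le8\sqrt\zeta$. □

## 3 A Simple Algorithm for Streams Without Expirations

We first describe the basic operations, for a fixed guess of the optimal radius. We scale this guess to 1.

Let $\delta=\varepsilon^2/16$ and $L=\lceil2/\delta\rceil$. A *chain* is a possibly empty sequence of balls $(c_i,h_i)$ with
$$0\le h_i\le1+2\varepsilon,\qquad h_{i+1}\ge h_i+\delta,\qquad\|c_i-c_j\|^2\le h_j-h_i\quad(i<j).\tag{1}$$
It has at most $L$ balls. A *state* $\sigma$ is a $k$-tuple of chains. We use two relations.

- The state $\sigma$ *$s$-covers* a point $p$ if $\|p-c\|^2\le h+s$ for some ball $(c,h)$ of $\sigma$. A point that is not $\varepsilon$-covered *violates* $\sigma$.
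- A tuple of centers $X=(x_1,\dots,x_k)$ *$s$-fits* $\sigma$ if $\|x_l-c\|^2+h\le1+s$ for every $l$ and every ball $(c,h)$ of the $l$-th chain.

Suppose $y$ violates $\sigma$. Apply Observation 1 to the balls of the $l$-th chain together with $(y,0)$, and let $h=F(c)$ be the minimum. If $h\le1+2\varepsilon$, define $\sigma+_ly$ by appending $(c,h)$ to that chain. Otherwise, $\sigma+_ly$ is undefined.

**Lemma 5.** *If $\sigma+_ly$ is defined, it is a state. If $s\le2\varepsilon$, $X$ $s$-fits $\sigma$, and $\|x_l-y\|^2\le1+s$, then $\sigma+_ly$ is defined and $X$ $s$-fits it.*

*Proof.* We have $h\ge\|c-y\|^2$, and $h\ge\|c-c_i\|^2+h_i$ for each old ball. So only the middle condition of (1) needs checking. Let $(c',h')$ be the last old ball, if there is one. If $h<h'+\delta$, then $\|c-c'\|^2\le\delta$, and
$$\|y-c'\|^2\le(\sqrt h+\sqrt\delta)^2\le h'+2\delta+2\sqrt{1.2\,\delta}<h'+\varepsilon .$$
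This is impossible, since $y$ is a violator. For the second claim, Observation 1 gives $\|x_l-c\|^2+h\le F(x_l)\le1+s$. □

Given a set $V$ of $2z+1$ violators of $\sigma$, the operation $\mathrm{Branch}(\sigma,V)$ replaces $\sigma$ by all defined states $\sigma+_ly$ with $1\le l\le k$ and $y\in\mathrm{Net}(V)$. A state with $j$ balls has *weight* $(kC+1)^{kL-j}$. The empty state has weight
$$M=(kC+1)^{kL}.$$

**Lemma 6.** *Branching lowers the total weight by at least 1. If $\varepsilon\le s\le2\varepsilon$, $X$ $s$-fits $\sigma$, and the unit balls around $X$ miss at most $z$ points of $V$, then $X$ $s$-fits one of the new states.*

*Proof.* There are at most $kC$ new states, each with one more ball, which gives the first claim. One of the unit balls contains at least $(z+1)/k\ge|V|/(2k)$ points of $V$. Lemmas 2 and 5 now give the second. □

Without expirations, the algorithm keeps a list of states, initially just the empty one, and a buffer. Each new point enters the buffer. A state with $2z+1$ buffered violators is branched, and points that violate no state are discarded. The list has at most $M$ states, so at most $2zM$ points remain in the buffer. The outliers are chosen only at query time, by running Algorithm 1 on each state and the buffer.

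**Algorithm 1** Complete$(\sigma,S)$

1. If at most $z$ points of $S$ violate $\sigma$, return $\sigma$.
2. Choose $z+1$ violators in $S$.
3. For each chosen $y$ and each $l$ such that $\sigma+_ly$ is defined, call Complete$(\sigma+_ly,S)$.
4. Return the result of any successful call. If there is none, fail.

**Lemma 7.** *A state returned by Algorithm 1 contains all balls of $\sigma$ and $\varepsilon$-covers all but at most $z$ points of $S$. The algorithm succeeds if some $X$ $2\varepsilon$-fits $\sigma$ and its unit balls miss at most $z$ points of $S$.*

*Proof.* The first claim is immediate. For the second, one of the $z+1$ chosen violators lies in a unit ball of $X$. By Lemma 5, the hypothesis passes to one of the recursive calls. The recursion has depth at most $kL$. □

Lemma 1 then turns each chain into a single ball. We give the full analysis in the next section, where this algorithm is the case of a single record.

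## 4 The k-Center Problem With Outliers and Expirations

With expirations, we would like one list of states for each threshold $\tau$. We show that constantly many lists suffice. The guess is still 1. We use the following constants, which depend only on $k$ and $\varepsilon$:
$$N=kLM,\quad\gamma=\frac\varepsilon M,\quad\eta=\frac\gamma{10},\quad\beta=\frac{\eta^2}4,\quad G=\Big\lfloor\frac2\beta\Big\rfloor,\quad\xi=\frac\gamma{2NG},\quad\zeta=\Big(\frac\xi9\Big)^2,\quad\nu=\Big\lceil\frac N\zeta\Big\rceil .$$
Note that $\xi\le\gamma/2$, and hence $\zeta\le\eta^2/2\le1/100$.

A *record* $R$ consists of an interval $(a,b]$, an ordered list of states of total weight $w\le M$, and an integer *bonus* $g\in[0,G]$ for each ball of each state. It has at most $M$ states and $N$ balls. Its *slack* is
$$s(R)=\varepsilon+\gamma(M-w)+\xi\sum g ,$$
where the sum is over all its balls. Since $\xi\sum g\le\gamma/2$, we have the following.

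**Observation 2.** *We always have $\varepsilon\le s(R)\le2\varepsilon$. If the list is nonempty, then $s(R)+\gamma/2\le2\varepsilon$. If $R'$ has smaller total weight than $R$, then $s(R')\ge s(R)+\gamma/2$.*

A tuple $X$ is *feasible at $\tau$* if its unit balls miss at most $z$ points of $P_\tau$. It is then feasible at every later threshold. We say that $X$ *matches* a state of $R$ if
$$\|x_l-c\|^2+h+\beta g\le1+s(R)$$
for every $l$ and every ball $(c,h)$ of the $l$-th chain, where $g$ is the bonus of that ball. Matching implies $s(R)$-fitting, and the two coincide when the bonuses are zero.

**The Algorithm.** We keep one buffer $Q$ and a set of records whose intervals partition $(-\infty,\infty]$. Initially, $Q$ is empty and there is one record, holding the empty state. Points of $P\setminus Q$ are called *discarded*. Algorithm 2 processes a new point. The constant $n_1$ and the operation Merge are defined below.

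**Algorithm 2** Insert$(p)$

1. Add $p$ to $Q$.
2. While some record $R$ on $(a,b]$ has a state $\sigma$ violated by at least $2z+1$ points $q\in Q$ with $E(q)>a$:
   - Let $V$ be the $2z+1$ such points that expire last, and let $t=\min\{b,\min_{q\in V}E(q)\}$.
   - Create a copy $R'$ of $R$ on $(a,t]$. Apply $\mathrm{Branch}(\sigma,V)$ in $R'$, and set all its bonuses to zero.
   - Restrict $R$ to $(t,b]$, deleting it if $t=b$.
3. Discard each $q\in Q$ that violates no state of any record whose interval $(a,b]$ has $a<E(q)$.
4. While there are more than $n_1$ records, call Merge.

A record on $(a,b]$ with slack $s$ is *valid* if the following invariants hold:

(a) Every tuple feasible at $b$ matches some state.

(b) Every state $s$-covers every discarded point $p$ with $E(p)\ge b$.

(c) Every state $(s+\gamma/2)$-covers every discarded point $p$ with $E(p)>a$.

Merge will use only (a) and (b). Thus the extra error allowed in (c) does not accumulate over repeated merges.

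**Lemma 8.** *The initial record is valid, and Steps 1–3 keep all records valid.*

*Proof.* The first claim is trivial. Step 1 can only shrink the set of feasible tuples. Step 3 discards only points that are $\varepsilon$-covered wherever (b) or (c) applies. In Step 2, restricting $R$ leaves (a) and (b) unchanged and weakens (c).

It remains to consider $R'$. By Lemma 6 and Observation 2, $s(R')\ge s(R)+\gamma/2$. Each state of $R'$ contains all balls of some state of $R$, so (c) for $R$ gives both (b) and (c) for $R'$.

For (a), let $X$ be feasible at $t$. It is feasible at $b$, so it $s(R)$-fits a state of $R$. If this state is not $\sigma$, it is also in $R'$. If it is $\sigma$, then Lemma 6 applies, because $V\subseteq P_t$. In either case, $X$ matches a state of $R'$. □

**Merging Records.** The *type* of a record lists the lengths of all its chains, in order, and the pair $(g,\lfloor h/\zeta\rfloor)$ for each ball. Records of one type have equal weight and slack. Their states and balls correspond by position, and corresponding squared radii differ by at most $\zeta$.

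Let $T$ be the number of types, and put $n_1=Tn_0$, where $n_0$ comes from Lemma 3 with $m=2\nu+1$. If there are more than $n_1$ records, then $n_0$ of them have the same type. Apply Lemma 3 to their tuples of ball centers, padded with zeros to length $N$. We obtain records $R_1,\dots,R_m$ with a common slack $s$ and right endpoints $b_1<\dots<b_m$. Write $(c_{j,i},h_{j,i})$ for the ball in position $i$ of $R_j$, and $g_i$ for its bonus. For each position $i$, the centers $c_{1,i},\dots,c_{m,i}$ are scattered or $D_i$-regular. Such records can be found by exhaustive search in $O(d)$ time.

Merge replaces all records whose intervals lie in $(b_\nu,b_{\nu+2}]$ by one record $R$ on that interval. These include $R_{\nu+1}$ and $R_{\nu+2}$, so the number of records drops. The construction of $R$ has two cases.

### 4.1 The Case of Close Records

Suppose that $\|c_{\nu,i}-c_{\nu+2,i}\|\le\eta$ for all $i$. We give $R$ the states and bonuses of $R_{\nu+2}$.

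**Lemma 9.** *If $R_1,\dots,R_m$ are valid, then so is $R$.*

*Proof.* Invariants (a) and (b) are those of $R_{\nu+2}$. For (c), fix a state and a discarded point $p$ with $E(p)>b_\nu$. By (b) for $R_\nu$, some position $i$ of this state has $\|p-c_{\nu,i}\|^2\le h_{\nu,i}+s\le1.4$. Therefore,
$$\|p-c_{\nu+2,i}\|^2\le h_{\nu,i}+s+4\eta\le h_{\nu+2,i}+s+5\eta ,$$
and $5\eta=\gamma/2$. □

### 4.2 The Case of Distant Records

Now suppose that $\|c_{\nu,i^*}-c_{\nu+2,i^*}\|>\eta$ for some position $i^*$. We build $R$ as follows.

1. In each position $i$, put the average $(\bar c_i,\bar h_i)=\frac1m\sum_j(c_{j,i},h_{j,i})$, with bonus $g_i$.
2. Increase the bonus in position $i^*$ by one.
3. Remove every state that has a scattered position or a bonus above $G$. If any state is removed, set all bonuses to zero.

The conditions (1) are convex, so averages of chains are chains. Also,
$$s(R)\ge s+\xi.\tag{2}$$
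This follows from the new bonus if no state is removed, and from Observation 2 otherwise.

**Lemma 10.** *If $R_1,\dots,R_m$ are valid, then so is $R$.*

*Proof.* We use the last $\nu$ records for (a), and the first $\nu$ records for (b) and (c).

*Invariant (a).* Let $X$ be feasible at $b_{\nu+2}$. It matches a state in each of $R_{\nu+2},\dots,R_m$. So it matches the state in the same list position, say $\sigma$, in a set $J$ of at least $\nu/M\ge1/\zeta$ of these records. Let $i$ be a position in the $l$-th chain of $\sigma$. For all $j\in J$,
$$\|x_l-c_{j,i}\|^2\le1+s+\zeta-\bar h_i-\beta g_i\le2 .$$
Any two of these centers have squared distance at most 8, so position $i$ is not scattered. Lemma 4 gives
$$\|x_l-\bar c_i\|^2+\bar h_i+\beta g_i+D_i/2\le1+s+\zeta+8\sqrt\zeta\le1+s+\xi.\tag{3}$$

If $i=i^*$, then $D_i\ge\eta^2-\zeta\ge2\beta$, so the term $D_i/2$ pays for the increased bonus. In this case (3) also gives $\beta(g_i+1)\le2$, that is, $g_i+1\le G$. Hence the average of $\sigma$ is not removed. By (2) and (3), $X$ matches it, whether or not the bonuses are reset.

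*Invariants (b) and (c).* Fix a state of $R$ and a discarded point $p$ with $E(p)>b_\nu$. By (b), the corresponding state $s$-covers $p$ in each of $R_1,\dots,R_\nu$. The same position $i$ does so in at least $\nu/N\ge1/\zeta$ of them. In those records,
$$\|p-c_{j,i}\|^2\le\bar h_i+\zeta+s\le2 .$$
Position $i$ is regular, because the state was not removed. Lemma 4 and (2) give
$$\|p-\bar c_i\|^2\le\bar h_i+s+\xi\le\bar h_i+s(R),$$
which proves both invariants. □

### 4.3 Answering Queries

Given $\tau$, we take the record whose interval contains $\tau$, and run Complete$(\sigma,Q\cap P_\tau)$ for each of its states $\sigma$. If no call succeeds, the query fails. Otherwise, we take a returned state, add $2\varepsilon$ to all its squared radii, and enclose each nonempty chain in one ball by Lemma 1. Empty chains receive arbitrary centers.

**Theorem 11.** *For any guess $r>0$, there is a deterministic data structure with $O(dz)$ space and $O(dz^2)$ update time with the following guarantee. A query $\tau$ takes $O(d\,z^{O(k/\varepsilon^2)})$ time, and either fails or returns $k$ balls of radius $\kappa(1+2\varepsilon)r$ that miss at most $z$ points of $P_\tau$. It does not fail if $r^*_\tau\le r$.*

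*Proof.* Scale to $r=1$. By Lemmas 8–10, all records are valid. By (c), Observation 2 and Lemma 7, a returned state $2\varepsilon$-covers all discarded points of $P_\tau$ and all but $z$ of the buffered ones. Adding a constant to all squared radii preserves the hypothesis of Lemma 1. So radius $\kappa\sqrt{1+4\varepsilon}\le\kappa(1+2\varepsilon)$ suffices.

If $r^*_\tau\le1$, then the optimal centers are feasible at $\tau$, and hence at the right endpoint of the record. By (a) and Lemma 7, the query succeeds.

Each insertion starts with at most $n_1$ records. In Step 2, once $R$ is restricted on account of $\sigma$, at most $2z$ buffered violators of $\sigma$ expire after $t$. So each record creates at most one copy per state, and each copy has smaller weight. Thus Step 2 involves at most $n_2=n_1(M+1)^M$ records in total.

After Step 3, every buffered point violates a state of some record whose left endpoint precedes its expiration. Each state has at most $2z$ such violators, so $|Q|\le2zMn_2$. This proves the space bound. An insertion performs $O(1)$ branchings and merges, each in $O(dz^2)$ time. The recursion in Algorithm 1 has degree at most $k(z+1)$ and depth at most $kL$, and runs depth-first in $O(dz)$ space. □

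The quantities $N$, $G$, $1/\zeta$ and $\nu$ are polynomial in $M$, so $T$, $n_0$ and $n_2$ are at most $2^{M^{O(1)}}$. The hidden constant is therefore at most $2^{2^{O(k\varepsilon^{-3}\log2k)}}$.

### 4.4 Maintaining the Guesses

A *guess* is an integer power of $1+\varepsilon$. We run Theorem 11 only for some *active* guesses. An instance that starts late is first fed a short substitute for the points it missed.

A stream $P'$ is an *$r$-substitute* for $P$ if the following hold for all $\tau$, and continue to hold when the same points are appended to both streams:

(i) If $r^*_\tau\le(1-\varepsilon)r$, then the optimal radius of $P'_\tau$ is at most $r$.

(ii) If $k$ balls of radius $\rho\le2r$ miss at most $z$ points of $P'_\tau$, then the concentric balls of radius $\rho+\varepsilon r$ miss at most $z$ points of $P_\tau$.

We maintain a multiset $Y\subseteq P$ of at most $H=(k+1)(z+1)$ points. Each new point is added to $Y$. If its location now has $z+2$ copies, we drop the copy that expires first. Otherwise, if $|Y|>H$, we drop the point of $Y$ that expires first. Let $\ell$ be the least positive distance in $Y$, or $\infty$ if there is none.

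Call $Y_\tau$ *full* if $|Y_\tau|=H$. Call it *faithful* if it has $\min\{j,z+1\}$ copies of each location that has $j$ copies in $P_\tau$.

**Lemma 12.** *The following hold.*

1. *Moving each point of $P$ by at most $\varepsilon r$, and then keeping only the $z+1$ latest-expiring copies at each location, gives an $r$-substitute.*
2. *Each $Y_\tau$ is full or faithful, and $Y$ is an $r$-substitute for every $r<\ell/4$.*

*Proof.* If a dropped copy is live at $\tau$, then $z+1$ retained copies at its location are live too. So dropping copies does not change which sets of balls miss at most $z$ points, even after further arrivals. The triangle inequality now gives the first claim.

Under an update, a full $Y_\tau$ stays full. A faithful $Y_\tau$ stays faithful unless the second rule drops a point with expiration at least $\tau$, and then it becomes full. Condition (i) holds since $Y\subseteq P$. If $Y_\tau$ is faithful, (ii) follows as above. If it is full, then $k$ balls of radius below $\ell/2$ cover at most $k(z+1)$ of its points, so (ii) is vacuous. □

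We can now prove the main result.

**Theorem 13.** *Fix $k\ge1$ and $\varepsilon>0$. On a stream of $d$-dimensional points with arbitrary expiration times, a $(2/\sqrt e+\varepsilon)$-approximation to $k$-center with $z$ outliers can be maintained deterministically with $O(dz\log\Delta)$ space, $O(dz^3\log\Delta)$ update time, and $O(d\,z^{O(k/\varepsilon^2)}\log\Delta)$ query time. No bound on $\Delta$ is needed in advance. For insertion-only streams, the factor $\log\Delta$ can be removed from all three bounds.*

*Proof.* A query first tests whether $k$ locations contain all but at most $z$ points of $Y_\tau$. If so, then $Y_\tau$ is not full, hence faithful, and these locations are a solution of radius zero. The test succeeds whenever $r^*_\tau=0$. Assume that it fails, and let $\hat r$ be the guess with
$$\frac{r^*_\tau}{1-\varepsilon}\le\hat r<\frac{(1+\varepsilon)r^*_\tau}{1-\varepsilon}.$$

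We query several instances, each running on a substitute for its guess $r$. We enlarge each answer by $\varepsilon r$ and return the smallest. Since $\kappa(1+2\varepsilon)<2$, all answers are correct by (ii). If $\hat r$ is among the guesses, its instance succeeds by (i), and the radius is at most
$$(\kappa(1+2\varepsilon)+\varepsilon)\,\hat r\le(\kappa+7\varepsilon)\,r^*_\tau .$$
Rescaling $\varepsilon$ gives the stated factor. It remains to supply an instance for $\hat r$.

*Arbitrary expirations.* We maintain the largest distance $u$ from the first point $p_1$, and the $z+1$ largest expiration times. By Lemma 12, copies of $p_1$ with these expiration times form an $r$-substitute for every $r>u/\varepsilon$.

The active guesses are those in $[\ell/4,u/\varepsilon]$. There are $O(\log\Delta)$ of them, and instances of inactive guesses are deleted. If an arrival makes a guess active, then one of our two substitutes was available for it just before that arrival. We feed those $O(z)$ points to a new instance, followed by the new point. This takes $O(dz^3)$ time per guess.

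We have $\hat r\le u/\varepsilon$, because $r^*_\tau\le u$. We also have $\hat r\ge\ell/4$. Otherwise each optimal ball would contain at most one location of $Y$, and the initial test would have succeeded. So $\hat r$ is active.

*Insertion-only streams.* Write $r^*$ for the optimal radius. We use the doubling algorithm [5, 7]. It keeps a number $v\le r^*$, initially zero, and a set $Z$ of at most $k+z$ input points that are pairwise more than $4v$ apart. Every input point is assigned to a point of $Z$ within distance $8v$. Only the counts are stored, capped at $z+1$.

A new point that cannot be assigned is added to $Z$. If $|Z|$ reaches $k+z+1$, let $v'$ be half the least distance in $Z$. Then $v'>2v$. Also $v'\le r^*$, since two points of $Z$ share an optimal ball. We keep a maximal subset of $Z$ with pairwise distances above $4v'$, reassign the points, and replace $v$ by $v'$. Assignment distances stay at most $8v+4v'\le8v'$.

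By Lemma 12, $Z$ with its counts is an $r$-substitute for every $r>8v/\varepsilon$. The active guesses are the $O(1)$ guesses in $[v,8v/\varepsilon]$. Since $v$ never decreases, a newly active guess can be started from the previous $Z$, by $O(z^2)$ insertions. Each instance has a single record and branches at most $M$ times in total. The rest of each insertion takes $O(dz)$ time, so the update time is $O(dz^3)$.

We have $\hat r\ge v$. If $\hat r$ is not active, then $\hat r>8v/\varepsilon$, and the optimal radius of the weighted set $Z$ is within $\varepsilon\hat r$ of $r^*$. It thus lies in $[\hat r/2,\hat r]$. It also lies in $[D/2,D]$, where $D$ is the largest diameter of a cluster in an optimal solution for $Z$. So $\hat r$ is within a factor 2 of a distance in $Z$. There are $O(z^2)$ such guesses above $8v/\varepsilon$. At query time, we also build and query their instances, one at a time. □

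## 5 Lower Bounds

Theorem 5.1 of [11] states that, for every fixed $c<\kappa$, a randomized one-pass $c$-approximation to 1-center that succeeds with probability $2/3$ needs $n^{\Omega_c(1)}$ bits. This holds on $n$ points of constant spread in dimension $O_c(\log n)$.

The bound carries over to every fixed $k$ and $z$. Append $z+1$ copies of each of $k-1$ points, and one copy of each of $z$ more points, all far from each other and from the instance. An approximate solution must spend $k-1$ balls on the repeated points, and its last ball must contain the original instance. Thus the factor $\kappa$ in Theorem 13 cannot be lowered with a number of bits polynomial in $d$, $z$, $\log\Delta$ and $\log n$.

We now bound the space needed for larger factors, using nested scales as in sliding-window lower bounds [10]. This bound counts bits, whereas Theorem 13 counts words.

**Theorem 14.** *Fix $k\ge2$ and $1\le c<2$. Let $d$ and $\Delta$ be sufficiently large, and let $z+1\le2^{\lfloor d/2\rfloor}$. Any algorithm that returns a $c$-approximate solution with probability at least $2/3$, on streams with expirations and spread at most $\Delta$, needs $\Omega(dz\log\Delta)$ bits. On insertion-only streams, it needs $\Omega(dz)$ bits.*

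*Proof.* Let $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$. By a volume argument in a ball of radius 8, there are points $a_0,\dots,a_z\in\mathbb R^{d_1}$ that are pairwise at least 4 apart and have $4\le\|a_i\|\le20$. Let $\Lambda=\lfloor\log_{100}(\Delta/(2k))\rfloor$ and $\rho_t=100^{-t}$.

For $1\le t\le\Lambda$ and $0\le i\le z$, draw $u_{t,i}$ independently and uniformly from $\{\pm d_2^{-1/2}\}^{d_2}$. Insert $p_{t,i}=\rho_t(a_i,u_{t,i})$ with expiration time $t$. Then insert $z+1$ non-expiring copies of each of $k-1$ *heavy* points, placed at $0,2,\dots,2(k-2)$ on the first axis. Let $S$ be the memory at this moment, and let $\omega$ be the algorithm's random bits.

Fix $(t,i)$. Continue the stream with the non-expiring point $q=\rho_t(a_i,0)$, and query $\tau=t$. The spread is at most $2k\cdot100^\Lambda\le\Delta$. Radius $\rho_t/2$ is feasible: put a ball on each heavy point, and one on the pair $q,p_{t,i}$. The ball at the origin covers all $p_{t',j}$ with $t'>t$, so only the other $z$ points $p_{t,j}$ are missed.

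A correct answer has radius at most $c\rho_t/2<\rho_t$. It needs $k-1$ balls for the heavy points, and these contain none of the $z+2$ points $q,p_{t,0},\dots,p_{t,z}$. The last ball must contain two of those points, and the only pair that is close enough is $q,p_{t,i}$. If $x$ is its center, then $y=(x-q)/\rho_t$ satisfies $\|y\|\le1$ and $\|y-(0,u_{t,i})\|\le c/2$. Hence
$$\langle y,(0,u_{t,i})\rangle\ge\theta,\qquad\text{where }\theta=1-c/2 .$$

By Hoeffding's inequality, a fixed $y$ with $\|y\|\le1$ satisfies this for at most an $e^{-\theta^2d_2/2}$ fraction of the possible $u_{t,i}$. The answer is a function of $(S,\omega)$, and it is correct with probability at least $2/3$. Conditioning on whether it is correct, the entropy of $u_{t,i}$ given $(S,\omega)$ is at most $1+d_2-\theta^2d_2/3$ bits. Summing over all $(t,i)$ shows that $S$ has at least $(z+1)\Lambda(\theta^2d_2/3-1)$ bits. With $\Lambda=1$, no expirations are needed. □

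## 6 Conclusions

For fixed $k$, outliers and arbitrary expirations together leave the streaming threshold for Euclidean $k$-center at $2/\sqrt e$. For $k\ge2$ and every factor strictly between $2/\sqrt e$ and 2, the space needed in high dimensions is $\Theta(dz\log\Delta)$ with expirations and $\Theta(dz)$ without, up to the word size. We have not determined the right dependence on $k$ and $\varepsilon$, and our constants are far too large for practical use. Reducing them is open, as is obtaining a query time whose degree in $z$ does not depend on $\varepsilon$.
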